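\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1.2in]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the learning coefficient of two-layer tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\section*{abstract}
Given a family of predictors and a prior on it, the learning coefficient is the exponent with which the prior mass of the nearly optimal predictors tends to zero. It determines the Bayesian generalization error. For two-layer tanh networks, previous work has computed it in special cases, such as a single input or a few hidden nodes. Here we consider networks with $d$ inputs, $q$ outputs and $m$ hidden nodes. We view the prior mass as a Rashomon ratio and bound it by drawing hidden nodes at random. When the true function is zero, we obtain the coefficient in closed form for every $d$ and all but finitely many pairs $(q,m)$. For the remaining pairs we determine it within a factor of two, and exactly when $m$ is below a threshold that is exponential in $d$ for fixed $q$. For an arbitrary true network we obtain the exact value for all sufficiently large $m$. In particular, the coefficient grows like $m^{d/(d+1)}$.

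\section{Introduction}
Given a learning problem and a probability measure on a family of predictors, the Rashomon ratio is the measure of the predictors whose loss is within $\gamma$ of the optimum. For an analytic family, it behaves like $\gamma^{\lambda}$ as $\gamma\to0$, up to a power of $\log(1/\gamma)$. The exponent $\lambda$ is called the learning coefficient, or the real log canonical threshold. Watanabe \cite{watanabe_book} showed that the expected generalization error of Bayesian prediction from $n$ samples is $\lambda/n+o(1/n)$. In a regular model, $2\lambda$ is the number of parameters. In a neural network it can be much smaller.

Computing $\lambda$ for the two-layer tanh network is one of the oldest problems of this theory \cite{watanabe2001}. It is also known as the problem of Vandermonde matrix-type singularities. It was solved for a single input in \cite{aw_tanh,aoyagi2009}. With several inputs and arbitrary width, upper bounds are known \cite{aoyagi_nagata,aoyagi2019}, but the value has remained open.

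Our setting follows the work of Coupkova and Boutin \cite{coupkova_boutin}. They extend the Rashomon ratio to infinite families, and use the fact that a Rashomon set with a large ratio is hit by a small random sample. Our argument is similar in spirit but runs in the opposite direction: if a small random sample is unlikely to land in a Rashomon set, then its ratio must be small.

The first part of this paper develops this argument. We bound the Rashomon ratio of the network by the $m$-th moment of the Rashomon ratio of a single hidden node, whose loss is the size of a random polynomial. A polynomial is unlikely to be small at many well spread points, and a random sample from a large set is well spread. For a zero true function, this determines $\lambda$ within a factor of two for every architecture (Theorem \ref{thm_all}). A related argument gives $\lambda=qm/2$ for all widths up to an explicit threshold (Theorem \ref{thm_narrow}).

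In the second part, we adapt the sampling measure to the Rashomon set of the node. We show that the dominant Rashomon sets are boxes centered at the origin, and that finding the best box is a linear program. This gives a closed formula for $\lambda$ which holds, for every input dimension, outside a finite set of pairs $(q,m)$ (Theorem \ref{thm_exact}). We then extend the formula to an arbitrary true network and all large widths (Theorem \ref{thm_teacher}).

These results do not cover every case exactly. For the exceptional pairs outside the range of Theorem \ref{thm_narrow}, and for a nonzero true network at moderate width, we only prove two-sided bounds.

\section{Related work}
Watanabe \cite{watanabe2001} gave upper bounds on the learning coefficient of tanh networks. Aoyagi and Watanabe \cite{aw_tanh} found its value for $d=q=1$, and Aoyagi \cite{aoyagi2009} treated $d=1$ with any $q$. For general $d$, the closest work is that of Aoyagi and Nagata \cite{aoyagi_nagata} and Aoyagi \cite{aoyagi2019}. They obtain exact values for very small numbers of hidden nodes, along with several upper bounds. These include the bounds $qm/2$ and $U(m)/2$ of Lemma \ref{lem_construction}. Their method is an explicit sequence of blow-ups. To our knowledge, even the order of growth of $\lambda$ in $m$ was not known for $d\geq2$. Our main contribution is the lower bounds on $\lambda$.

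For linear activations the problem was solved in \cite{aw_rrr}. We use that result in the case $q>m+d$, where the nonlinearity plays no role. Exact learning coefficients are needed for model selection with the singular Bayesian information criterion \cite{drton_plummer}.

The Rashomon ratio was introduced by Semenova et al.\ \cite{semenova}. In \cite{coupkova_boutin} it is bounded from below for two-layer ReLU networks by placing balls around good parameters. Learning coefficients are not considered there.

Two of our tools have relatives in other fields. Lemma \ref{lem_leading} is a real-variable version of the reduction to initial monomials that de Fernex, Ein and Musta\c{t}\u{a} \cite{dfem} use to bound log canonical thresholds. Moments of the volume of polynomial sublevel sets are used by Basu et al.\ \cite{bgzz} to solve Tarry's problem in dimension two, where flat sublevel sets are also the extremal ones.

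\section{Preliminaries}
\subsection{Notation}
Let us consider the family $\mc F$ of networks
\[
f(\bs x)=\sum_{i=1}^m \bs a_i\tanh(\bs w_i\cdot \bs x),\qquad \bs a_i\in[-B,B]^q,\quad \bs w_i\in[-B,B]^d,
\]
where $B\geq1$. The true function $f^*$ is such a network with $r\leq m$ nodes $(\bs a_l^*,\bs w_l^*)$ in the interior of the box. We write it in reduced form: all $\bs a_l^*$ and $\bs w_l^*$ are nonzero, and $\bs w_l^*\neq\pm\bs w_{l'}^*$ for $l\neq l'$. The case $r=0$ is $f^*=0$.

The input distribution $\nu$ has compact support and a density bounded below near the origin. The label is $f^*(\bs x)$ plus standard Gaussian noise. The population squared loss $L$ then satisfies $L(f)-L(f^*)=\int\|f-f^*\|^2d\nu$.

We write $|\cdot|$ for the maximum norm of a vector, the Lebesgue measure of a set and the degree of a multi-index $\alpha\in\mathbb N^d$. The Euclidean norm is $\|\cdot\|$, and $\avg_\Omega$ is the average over a set $\Omega$. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

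Throughout, $\eps>0$ is small. The symbol $\lesssim$ hides a constant that depends only on fixed data, such as the architecture, the true network and the degrees of the polynomials involved. The symbol $\lessapprox$ hides, in addition, a fixed power of $\log(1/\eps)$.

For odd $k$, let $\mc A_k$ be the set of multi-indices of odd degree at most $k$, with $\mc A_{-1}=\emptyset$. We put
\[
n_k=\#\mc A_k,\qquad T_k=\sum_{\alpha\in\mc A_k}\alpha_1=\frac1d\sum_{\alpha\in\mc A_k}|\alpha|,\qquad G_k=\sum_{\alpha\in\mc A_k}g_\alpha,
\]
where $g_\alpha=(\lceil\alpha_1/2\rceil-\alpha_2-\dots-\alpha_d)_+$. As $k\to\infty$, we have $n_k\sim k^d/(2\,d!)$ and $T_k\sim k^{d+1}/(2(d+1)!)$.

\subsection{Rashomon ratio, learning coefficient}
\begin{definition}[learning coefficient]
Let $\rho$ be a probability measure with a smooth positive density on the parameter box. Then
\[
\mc R_{\rm ratio}(\gamma)=\rho\{f\in\mc F:L(f)\leq L(f^*)+\gamma\},\qquad
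\lambda=\lim_{\gamma\to0}\frac{\log\mc R_{\rm ratio}(\gamma)}{\log\gamma}.
\]
\end{definition}
The limit exists because the loss is analytic \cite{watanabe_book}. Thus $\mc R_{\rm ratio}(\eps^2)=\eps^{2\lambda+o(1)}$. Our results are stated in terms of two functions of the width.

\begin{definition}[ball exponent]
Let $U$ be the piecewise linear function through the points $(qT_k,qn_k)$, $k=-1,1,3,\dots$. Its slopes are $d/k$, so it is concave and
\[
U(m)=\min_{k=1,3,\dots}\Big(qn_{k-2}+\frac dk(m-qT_{k-2})\Big).
\]
\end{definition}

\begin{definition}[box exponent]\label{def_box}
Let $k$ be the odd number with $qT_{k-2}\leq m+d<qT_k$, and let $b=m-qT_{k-2}$. If $k=1$, put $\Lambda(m)=md$. Otherwise put
\[
\Lambda(m)=qn_{k-2}+\frac{bd}{k}-\frac{2}{k(k-2)}\left\lfloor\frac{(d-b)_+^2}{4}\right\rfloor .
\]
\end{definition}
For fixed $d$ and $q$, these definitions give, as $m\to\infty$,
\begin{equation}\label{eq_asym}
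\Lambda(m)-U(m)\to0,\qquad U(m)\sim(d+1)\Big(\frac{q}{2(d+1)!}\Big)^{\frac1{d+1}}m^{\frac d{d+1}}.
\end{equation}

\subsection*{Notes about the choice of measure}
The density of $\rho$ is bounded above and below, so $\lambda$ does not depend on $\rho$ and we may use Lebesgue measure. A second measure appears in Section \ref{sec_sampling}, where it is used to draw auxiliary hidden nodes. That choice does matter. A fixed measure gives Theorem \ref{thm_all}, while a measure adapted to the Rashomon set gives Theorem \ref{thm_exact}.

\section{Lower bound for the Rashomon ratio}
We first exhibit large subsets of the Rashomon set. They give upper bounds on $\lambda$.

\begin{lemma}\label{lem_construction}
Let $h=m-r$. Then $2\lambda\leq r(d+q)+\min\{qh,U(h)\}$. If $h\geq d$, then also $2\lambda\leq r(d+q)+\Lambda(h)$.
\end{lemma}
\begin{proof}
Let us keep $r$ nodes within $\eps$ of the true ones, which contributes a factor $\eps^{r(d+q)}$. It remains to make the sum of the other $h$ nodes $O(\eps)$ on the support of $\nu$. Taking all $|\bs a_i|\leq\eps$ gives the exponent $qh$.

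Now fix an odd $k$ and an integer $0\leq j\leq d$, where $j>0$ is allowed only if $k\geq3$ and $h\geq d$. Put $\delta=\eps^{1/k}$ and $\delta'=\eps^{1/(k-2)}$.

If $j=0$, take all $|\bs w_i|\leq\delta$. If $j>0$, write $\bs w_i=(\bs u_i,\bs z_i)\in\R^{d-j}\times\R^j$. For $i\leq d-j$, take $|\bs u_i-\delta\bs e_i|\leq\delta/(2d)$ and $|\bs z_i|\leq\delta$. These nodes determine a bounded linear map $\bs\Gamma$ with $\bs\Gamma\bs u_i=\bs z_i$. For the other nodes, take $|\bs u_i|\leq\delta$ and $|\bs z_i-\bs\Gamma\bs u_i|\leq\delta'$. In both cases the hidden weights range over a set of measure
\[
\gtrsim\delta^{dh}(\delta'/\delta)^{j(h-d+j)}.
\]

Fix such hidden weights. In the coordinates $(\bs u,\bs z-\bs\Gamma\bs u)$, the monomial with exponent $\alpha\in\mc A_{k-2}$ is $O(\sigma_\alpha)$ at every node, where $\sigma_\alpha$ is the corresponding product of factors $\delta$ and $\delta'$. We have $\sigma_\alpha\geq\eps$ and $\prod_\alpha\sigma_\alpha=(\delta^d(\delta'/\delta)^j)^{T_{k-2}}$.

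Consider one output coordinate. Partition its weights $(a_i)\in[-\frac12,\frac12]^h$ according to the values of $\sum_ia_i\bs w_i^\alpha$ in these coordinates, rounded to multiples of $\eps$. Some part has measure $\gtrsim\prod_\alpha(\eps/\sigma_\alpha)$. Subtracting one of its points, we get a set of the same measure on which all these sums are at most $\eps$ in absolute value. On this set, the Taylor terms of the network of degree at most $k-2$ are $O(\eps)$, and the remainder is $O(\delta^k)=O(\eps)$.

Multiplying over the $q$ outputs gives the exponent
\[
qn_{k-2}+\frac{bd}k+\frac{2j(b-d+j)}{k(k-2)},\qquad b=h-qT_{k-2}.
\]
For $j=0$ its minimum over $k$ is $U(h)$. With $k$ as in Definition \ref{def_box}, it equals $\Lambda(h)$ if we take $j=\lfloor(d-b)_+/2\rfloor$ for $k\geq3$, and $j=0$ for $k=1$.
\end{proof}

\section{Estimation of the Rashomon ratio by random nodes - guarantees}\label{sec_sampling}
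For odd $k$, let $Z_{m,k}(\eps)$ be the measure of the parameters that satisfy
\begin{equation}\label{eq_moments}
\Big|\sum_{i=1}^m\bs a_i\bs w_i^\alpha-\sum_{l=1}^r\bs a_l^*(\bs w_l^*)^\alpha\Big|\leq\eps\qquad\text{for all }\alpha\in\mc A_k.
\end{equation}
The reduction to these moments is standard \cite{watanabe2001,aoyagi_nagata}. We include a proof of the direction that we need.

\begin{lemma}\label{lem_moments}
For every odd $k$ there is a constant $C$ such that $L(f)-L(f^*)\leq\eps^2$ implies \eqref{eq_moments} with $C\eps$ in place of $\eps$. In particular, a bound $Z_{m,k}(\eps)\leq\eps^{c-o(1)}$ implies $2\lambda\geq c$.
\end{lemma}
\begin{proof}
A coordinate of $f-f^*$ has the form $F(\bs x)=\sum_{i\leq m+r}c_i\tanh(\bs w_i\cdot\bs x)$. For a unit vector $\bs x$ and small $t$,
\[
F(t\bs x)=\sum_{l\geq0}\tau_ls_l(\bs x)t^{2l+1},\qquad s_l(\bs x)=\sum_ic_i(\bs w_i\cdot\bs x)^{2l+1},
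\]
where the Taylor coefficients of $\tanh$ satisfy $0<|\tau_l|\leq1$.

Fix $J\geq\max(m+r,k)$ and let $s(\bs x)=\max_{l<J}|s_l(\bs x)|$. The sequence $s_l$ satisfies the linear recurrence with characteristic polynomial $\prod_i(z-(\bs w_i\cdot\bs x)^2)$. Hence $|s_l|\leq C_1^ls$ for all $l$.

On $[t_0/2,t_0]$, the sum of the first $J$ terms has root mean square $\gtrsim t_0^{2J-1}s$, while the sum of the others is $\lesssim t_0^{2J+1}s$. These constants do not depend on the small number $t_0$. Fixing $t_0$ small enough and integrating over the unit sphere gives $\int F^2d\nu\gtrsim\int s(\bs x)^2d\bs x$. The coefficients of the homogeneous polynomials $s_l$ are fixed positive multiples of the differences in \eqref{eq_moments}, so the claim follows from equivalence of norms.
\end{proof}

Let us now draw $q$ polynomials $P=(P_1,\dots,P_q)$ in the variable $\bs w$, with monomials from $\mc A_k$ and independent coefficients uniform on $[-1,1]$. We regard $|P(\bs w)|$ as the loss of a single hidden node. Its minimum is $|P(\bs 0)|=0$, so its Rashomon set is
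\[
S_P=\{\bs w\in[-B,B]^d:|P(\bs w)|\leq\eps\}.
\]

\begin{lemma}\label{lem_dual}
We have $Z_{m,k}(\eps)\lesssim\E|S_P|^m$. If all hidden weights are restricted to a measurable set $\mc W$, the same holds with $S_P\cap\mc W$ in place of $S_P$.
\end{lemma}
\begin{proof}
Fix the hidden weights. Let $\sigma_j$ be the nonzero singular values of the matrix $(\bs w_i^\alpha)$, and let $\pi=\prod_j\min(1,\eps/\sigma_j)$.

For each output, the weights that satisfy \eqref{eq_moments} lie in a box of volume $\lesssim\pi$ aligned with the singular vectors. The transposed matrix has the same singular values. So the coefficient vectors of $P_1$ for which all $|P_1(\bs w_i)|\leq\eps$ contain a box of volume $\gtrsim\pi$.

Therefore the measure of the admissible output weights is at most a constant times the probability that all $\bs w_i$ lie in $S_P$. We integrate over the hidden weights.
\end{proof}

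To bound $|S_P|$, we draw nodes from a box $\bs g[-1,1]^d$ and check whether they land in the Rashomon set. For $A\subset\mc A_k$ with $n$ elements, let $D_A(\bs y_1,\dots,\bs y_n)=|\det(\bs y_i^\alpha)_{i\leq n,\,\alpha\in A}|$. Define
\[
X_{\bs g,A}(P)=\int_{([-1,1]^d)^n}D_A(\bs y_1,\dots,\bs y_n)^q\prod_{i=1}^n\mathbbm 1\big(|P(\bs g\bs y_i)|\leq2\eps\big)\,d\bs y_1\cdots d\bs y_n,
\]
with $X_{\bs g,\emptyset}=1$. If $|P\circ\bs g|\leq2\eps$ on a set $\Omega\subset[-1,1]^d$, then Jensen's inequality gives
\begin{equation}\label{eq_hit}
X_{\bs g,A}(P)\geq|\Omega|^n\big(\avg_{\Omega^n}D_A\big)^q.
\end{equation}

\begin{lemma}\label{lem_sample}
Let $\bs g=\bs M\diag(\delta_1,\dots,\delta_d)$, where $\delta_j>0$ and $\bs M$, $\bs M^{-1}$ are bounded. Then
\[
\E X_{\bs g,A}\lesssim\prod_{\alpha\in A}(\eps/\bs\delta^\alpha)^q.
\]
\end{lemma}
\begin{proof}
The coefficients of $P_1\circ\bs M$ have a bounded density on a bounded set. Fix the points $\bs y_i$ and the coefficients outside $A$. The values $P_1(\bs g\bs y_i)$ are then an affine function of the coefficients in $A$, with determinant $\pm D_A\prod_\alpha\bs\delta^\alpha$. So they are all at most $2\eps$ in absolute value with probability $\lesssim\eps^n/(D_A\prod_\alpha\bs\delta^\alpha)$. The $q$ polynomials are independent, and the factor $D_A^q$ cancels.
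\end{proof}

It remains to show that a random sample from a large set has a large determinant. We order monomials lexicographically, comparing the exponents of $y_1$ first. We say that $F$ has leading term $\bs y^\alpha$ if this is its largest monomial and its coefficient is $1$.

\begin{lemma}\label{lem_leading}
Let $\Omega$ be a measurable subset of a cube of side $\lessapprox1$, whose measure is at least a fixed power of $\eps$.
\begin{itemize}
\item[(i)] There are numbers $0<\ell_1,\dots,\ell_d\lessapprox1$ with $\ell_1\cdots\ell_d\gtrapprox|\Omega|$ such that $\avg_\Omega|F|\gtrapprox\bs\ell^\alpha$ for every $F$ of degree at most $k$ with leading term $\bs y^\alpha$. Moreover, some section of $\Omega$ parallel to the first axis has measure at least $\ell_1$.
\item[(ii)] If $\avg_\Omega|F|\geq\kappa_\alpha$ for every $F$ with monomials in $A$ and leading term $\bs y^\alpha$, then $\avg_{\Omega^n}D_A\geq\prod_{\alpha\in A}\kappa_\alpha$.
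\item[(iii)] If $A$ is invariant under permutations of the coordinates and $T=\sum_{\alpha\in A}\alpha_1$, then $\avg_{\Omega^n}D_A\gtrapprox|\Omega|^T$.
\end{itemize}
Here $A$ can be any set of $n$ multi-indices of degree at most $k$.
\end{lemma}
\begin{proof}
(i) A monic polynomial of degree $i\geq1$ in one variable has absolute value at least $(\ell/4i)^i$ outside a set of measure $\ell/2$. Hence the integral of its absolute value over a set of measure at least $\ell$ is $\gtrsim\ell^{i+1}$. This settles $d=1$.

For $d>1$, consider the sections parallel to the first axis. Those shorter than a suitable fixed power of $\eps$ carry at most half of $\Omega$. The others fall into $O(\log(1/\eps))$ dyadic classes of length. So there are $\ell_1$ and $\Omega_1\subset\R^{d-1}$ such that $\ell_1|\Omega_1|\gtrapprox|\Omega|$ and each section over $\Omega_1$ has measure at least $\ell_1$.

Let $F_1$ be the coefficient of $y_1^{\alpha_1}$ in $F$. Then $\int_\Omega|F|\gtrsim\ell_1^{\alpha_1+1}\int_{\Omega_1}|F_1|$, and we apply induction to $\Omega_1$ and $F_1$.

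(ii) Let $\alpha$ be the largest element of $A$. As a polynomial in $\bs y_n$, the determinant has coefficient $\pm D_{A\setminus\{\alpha\}}(\bs y_1,\dots,\bs y_{n-1})$ at $\bs y_n^\alpha$. We average over $\bs y_n$ and iterate.

(iii) This follows from (i) and (ii), since $\prod_{\alpha\in A}\bs\ell^\alpha=(\ell_1\cdots\ell_d)^T$.
\end{proof}

\section{Rashomon ratio of a network of arbitrary size}
Let us first draw the auxiliary nodes from the whole parameter box.

\begin{theorem}\label{thm_all}
For all $d,q,m$ and every true network with $r$ nodes,
\[
\Big(\frac1{qm}+\frac1{U(m)}\Big)^{-1}\leq2\lambda\leq r(d+q)+\min\{q(m-r),U(m-r)\}.
\]
For $r=0$ the two sides differ by a factor of at most two.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem_construction}. For the lower bound, choose an odd $k$ and $\theta\in[0,1]$ such that
\[
n=(1-\theta)n_{k-2}+\theta n_k\qquad\text{and}\qquad T=(1-\theta)T_{k-2}+\theta T_k
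\]
satisfy $n+qT=m$.

Take $\bs g=B\bs I$ and $\Omega=S_P/B$. If $|S_P|\geq\eps^q$, then \eqref{eq_hit} and Lemma \ref{lem_leading}(iii) give $X_{\bs g,\mc A_l}\gtrapprox|S_P|^{n_l+qT_l}$ for odd $l\leq k$. If $|S_P|<\eps^q$, this power of $|S_P|$ is at most $\eps^{qn_l}$. By Lemma \ref{lem_sample},
\begin{equation}\label{eq_basic}
\E|S_P|^{n_l+qT_l}\lessapprox\eps^{qn_l}.
\end{equation}
H\"older's inequality with $l=k-2$ and $l=k$ gives $\E|S_P|^m\lessapprox\eps^{qn}$. So $2\lambda\geq qn$ by Lemmas \ref{lem_moments} and \ref{lem_dual}.

By concavity, $qn=U(qT)\geq(qT/m)U(m)$. Therefore
\[
1=\frac nm+\frac{qT}m\leq qn\Big(\frac1{qm}+\frac1{U(m)}\Big).\qedhere
\]
\end{proof}

Together with \eqref{eq_asym}, this gives the growth of the coefficient.

\begin{corollary}
For fixed $d$, $q$ and true network, as $m\to\infty$,
\[
\lambda\sim\frac{d+1}2\Big(\frac q{2(d+1)!}\Big)^{\frac1{d+1}}m^{\frac d{d+1}}.
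\]
\end{corollary}

When $d$ is large compared with $q$, this sublinear growth starts only at a very large width.

\begin{theorem}\label{thm_narrow}
Let us assume that $m\leq\sum_{|\alpha|\text{ odd}}(1-q|\alpha|/d)_+$. Then $qm\leq2\lambda\leq qm+rd$. In particular, $\lambda=qm/2$ when $r=0$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem_construction}. Let $k$ be the largest odd number below $d/q$, so that the assumption reads $m\leq n_k-qT_k$. Put $\bs v(\bs w)=(\bs w^\alpha)_{\alpha\in\mc A_k}$.

Let $V\subset\R^{n_k}$ be a subspace of dimension less than $m$, and let $\Omega$ be the set of $\bs w\in[-B,B]^d$ with $\dist(\bs v(\bs w),V)\leq\eps$. Any $n_k$ points of $\Omega$ satisfy $D_{\mc A_k}\lesssim\eps^{n_k-m+1}\leq\eps^{qT_k+1}$. By Lemma \ref{lem_leading}(iii), either $|\Omega|\leq\eps^{q+1}$ or $|\Omega|\lessapprox\eps^{q+1/T_k}$. Summing over dyadic values of $\eps$, we obtain
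\[
\int_{[-B,B]^d}\dist(\bs v(\bs w),V)^{-q}\,d\bs w\lesssim1
\]
uniformly in $V$.

Let $V_i$ be the span of $\bs v(\bs w_1),\dots,\bs v(\bs w_{i-1})$. For fixed hidden weights, the output weights that satisfy \eqref{eq_moments} have measure $\lesssim\prod_i(\eps/\dist(\bs v(\bs w_i),V_i))^q$. Integrating over $\bs w_m,\dots,\bs w_1$ in turn gives $Z_{m,k}(\eps)\lesssim\eps^{qm}$.
\end{proof}

\section{Rashomon ratio of a network with many nodes or many outputs}
The term $n_l$ in the exponent on the left of \eqref{eq_basic} is the cost of hitting $S_P$ with $n_l$ random nodes. We remove most of it by drawing the nodes from a box fitted to $S_P$. If $S_P$ occupies only a small part of its best box, it cannot be flat. We show that the determinant is then larger than Lemma \ref{lem_leading} guarantees, and this gain pays for the remaining cost.

\subsection{Rashomon set of a node is a box or has a larger determinant}
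For powers of two $\delta_1\geq\dots\geq\delta_d$, let $\mc G(\bs\delta)$ be the set of matrices $\bs\Pi\bs L\diag(\bs\delta)$. Here $\bs\Pi$ is a permutation matrix, and $\bs L$ is lower triangular with unit diagonal, with $L_{ij}\in(\delta_i/\delta_j)\mathbb Z\cap[-d,d]$ for $i>j$. Then
\begin{equation}\label{eq_count}
\#\mc G(\bs\delta)\lesssim\prod_{j<i}\frac{\delta_j}{\delta_i}=\prod_{j=1}^d\delta_j^{\,d+1-2j}.
\end{equation}

\begin{lemma}\label{lem_boxes}
Every origin-symmetric convex body $K\subset[-B,B]^d$ lies in a box $\bs g[-1,1]^d$ with $\bs g\in\mc G(\bs\delta)$, $\delta_1\lesssim1$ and $\delta_1\cdots\delta_d\lesssim|K|$.
\end{lemma}
\begin{proof}
By John's theorem, some ellipsoid contains $K$ and lies in $\sqrt dK$. Apply Cholesky factorization with pivoting to its matrix, and round the diagonal up to powers of two. This gives $K\subset\bs\Pi\bs L_0\bs\Delta[-1,1]^d$, where $\bs\Delta=\diag(\bs\delta)$ has the stated size and $\bs L_0$ is unit lower triangular with entries in $[-1,1]$.

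We choose a unit lower triangular $\bs Y$ with $|Y_{ij}|\leq\delta_i/\delta_j$ such that $\bs L=\bs L_0\bs Y$ has its entries on the required grids. This can be done in each column from top to bottom. The matrix $\bs\Delta^{-1}\bs Y\bs\Delta$ and its inverse are bounded, and $\bs L_0\bs\Delta=\bs L\bs\Delta(\bs\Delta^{-1}\bs Y\bs\Delta)^{-1}$. It remains to multiply all $\delta_j$ by a fixed power of two.
\end{proof}

Let us call a set $A$ of multi-indices \emph{closed} if $\alpha-\bs e_j+\bs e_1\in A$ whenever $\alpha\in A$ and $\alpha_j>0$. Put
\[
E_l=n_l+q(T_l-G_l/d).
\]

\begin{lemma}\label{lem_structure}
Fix $N\geq1$ and $0<\eta\leq1/2$. For every $P$ with $|S_P|\geq\eps^N$ there are $\bs\delta$ with $\eps^{2N}\lesssim\delta_d\leq\delta_1\lesssim1$, a matrix $\bs g\in\mc G(\bs\delta)$ and a number $\vartheta\in(0,1]$ such that
\begin{itemize}
\item[(i)] $|S_P|\lessapprox\eps^{-2N\eta}\,\vartheta\,\delta_1\cdots\delta_d$,
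\item[(ii)] $X_{\bs g,A}(P)\gtrapprox\vartheta^{E_l}$ for every odd $l\leq k$ and every closed $A\subset\mc A_l$.
\end{itemize}
The hidden constants and powers of the logarithm may depend on $N$ and $\eta$, but not on $P$.
\end{lemma}
\begin{proof}
\emph{Step 1: the box.} Among origin-symmetric convex bodies $K\subset[-B,B]^d$, choose one for which $|S_P\cap K|/|K|^\eta$ is at least half of its supremum. Comparison with the whole cube gives $|S_P|\lesssim|S_P\cap K|^{1-\eta}$. Hence $|S_P\cap K|\gtrsim\eps^{2N}$ and $|S_P|\lesssim\eps^{-2N\eta}|S_P\cap K|$.

Take $\bs g$ from Lemma \ref{lem_boxes}. Then $\delta_d\gtrsim\eps^{2N}$. Put $Q=P\circ\bs g$ and $S=\bs g^{-1}(S_P\cap K)$. For a unit vector $\bs n$, the body $K\cap\bs g\{|\bs n\cdot\bs y|\leq\tau\}$ has volume $\lesssim\tau|K|$. By the choice of $K$,
\begin{equation}\label{eq_slab}
|S\cap\{|\bs n\cdot\bs y|\leq\tau\}|\lesssim\tau^\eta|S|.
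\end{equation}

\emph{Step 2: cubes of one size.} Consider the maximal dyadic subcubes of $[-1,1]^d$ on which $|Q|\leq2\eps$, and keep those that meet $S$. Since $Q$ has a bounded gradient, they cover $S$ and have sides $\gtrsim\eps$. The cubes $R$ with $|S\cap R|<2^{-d-1}|S||R|$ carry at most half of $S$.

We sort the other cubes by their side and by the dyadic size of $|S\cap R|$. This gives a family $\mc Q$ of cubes with a common side $s$, on which $|S\cap R|$ varies by a factor of at most two, and whose union $\Omega$ satisfies $|S\cap\Omega|\gtrapprox|S|$. Put $\vartheta=2^{-d}|\Omega|$. Then (i) holds, and $s^d\lesssim\vartheta$.

If $\Omega$ is the whole cube, (ii) is immediate. Otherwise, the parent of each $R\in\mc Q$ contains a point with $|Q|>2\eps$ and a point with $|Q|\leq\eps$. So some component $Q_c$ has a gradient of norm $\gtrsim\eps/s$ at some point of the parent. Let $\bs n_R$ be the direction of this gradient.

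By the Remez inequality \cite{brudnyi}, the absolute value of a polynomial of bounded degree is at least a constant times its maximum over the parent on at least half of $R$. Thus, for every vector $\bs e$,
\begin{equation}\label{eq_steep}
|\partial_{\bs e}Q_c|\gtrsim|\bs n_R\cdot\bs e|\,\eps/s\quad\text{on at least half of }R.
\end{equation}

\emph{Step 3: a random node.} Draw $\bs p$ uniformly from $S\cap\Omega$, and let $R_{\bs p}\in\mc Q$ be its cube. By \eqref{eq_slab}, there is $\tau\gtrapprox1$ such that $|\bs n\cdot\bs p|\leq\tau$ has probability at most $1/10$ for each unit vector $\bs n$.

Let $F_1,\dots,F_{n_k}$ be an Auerbach basis of the odd polynomials of degree at most $k$ for the norm $\avg_\Omega|F|$. This means that they have norm one and that the coordinates of any $F$ are bounded by its norm. Each cube is drawn with probability at most $2/\#\mc Q$, so the expectation of $\sum_i\avg_{R_{\bs p}}|F_i|$ is at most $2n_k$.

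By Markov's inequality, the following statements fail with probabilities at most $1/10$, $1/5$ and $1/5$:
\begin{itemize}
\item[(a)] $|p_1|>\tau$;
\item[(b)] $|\bs n_R\cdot\bs p|>\tau$ for at least half of the cubes $R\in\mc Q$;
\item[(c)] $\avg_{R_{\bs p}}|F|\leq10n_k\avg_\Omega|F|$ for every odd $F$ of degree at most $k$.
\end{itemize}
Fix $\bs p$ for which all three hold. We use the coordinates $z_1=y_1$ and $z_j=y_j-(p_j/p_1)y_1$ for $j>1$. This change preserves measure, and both it and its inverse have norm $\lessapprox1$. The first axis now has direction $\bs e=\bs p/p_1$, and $\bs p$ has coordinates $(p_1,0,\dots,0)$.

If $A$ is closed and $\alpha\in A$, then $\bs z^\alpha-\bs y^\alpha$ is a combination of monomials from $A$ with a larger first exponent. So $D_A$ is the same in both coordinate systems.

\emph{Step 4: two bounds for a polynomial.} Let $F$ be odd, of degree at most $k$, with leading term $\bs z^\alpha$. Write $\alpha=(i,\beta)$ with $\beta\in\mathbb N^{d-1}$.

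Let $\Omega'$ be the set of points of $\Omega$ at which some component satisfies $|\partial_{\bs e}Q_c|\geq c_0\tau\eps/s$. By \eqref{eq_steep} and (b), we have $|\Omega'|\geq|\Omega|/4$ for a small constant $c_0$. On a line parallel to $\bs e$, each $Q_c$ has at most $k$ intervals of monotonicity, and $|Q_c|\leq2\eps$ on $\Omega$. So every section of $\Omega'$ parallel to the first axis has measure $\lessapprox s$. Lemma \ref{lem_leading}(i), applied to $\Omega'$, gives
\begin{equation}\label{eq_first}
\avg_\Omega|F|\gtrapprox\bs\ell^\alpha,\qquad\text{where }\ell_1\lessapprox s,\quad\ell_j\lessapprox1,\quad\ell_1\cdots\ell_d\gtrapprox\vartheta.
\end{equation}

For the second bound, let $H(z_1)$ be the coefficient of $(z_2,\dots,z_d)^\beta$ in $F$. It is monic of degree $i$. Since $F$ is odd, $H$ is even or odd, so its derivatives at $p_1$ and $-p_1$ agree up to sign. Hermite interpolation at these two points, with $2(\lfloor i/2\rfloor+1)>i$ conditions, gives
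\[
\max_{j\leq\lfloor i/2\rfloor}|H^{(j)}(p_1)|\gtrsim|p_1|^i\gtrapprox1.
\]
Each $H^{(j)}(p_1)$ is a fixed multiple of a derivative of $F$ of order $j+|\beta|$ at $\bs p$. By equivalence of norms on a cube, such a derivative is $\lessapprox s^{-j-|\beta|}\avg_{R_{\bs p}}|F|$. With (c), we get
\begin{equation}\label{eq_second}
\avg_\Omega|F|\gtrapprox s^{\lfloor i/2\rfloor+|\beta|}.
\end{equation}

\emph{Step 5: the determinant.} Put $\kappa_\alpha=\bs\ell^\alpha s^{-g_\alpha}$. If $g_\alpha>0$, then $\kappa_\alpha\lessapprox s^{i-g_\alpha}=s^{\lfloor i/2\rfloor+|\beta|}$. So \eqref{eq_first} and \eqref{eq_second} give $\avg_\Omega|F|\gtrapprox\kappa_\alpha$ for every $\alpha$. We also have $\kappa_\alpha\lessapprox1$. For a closed $A\subset\mc A_l$ with $n$ elements, Lemma \ref{lem_leading}(ii) now gives
\[
\avg_{\Omega^n}D_A\gtrapprox\prod_{\alpha\in A}\kappa_\alpha\gtrapprox\prod_{\alpha\in\mc A_l}\kappa_\alpha=(\ell_1\cdots\ell_d)^{T_l}s^{-G_l}\gtrapprox\vartheta^{T_l-G_l/d}.
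\]
Since $n\leq n_l$, statement (ii) follows from \eqref{eq_hit}.
\end{proof}

\subsection{Exact value of the learning coefficient}
\begin{theorem}\label{thm_exact}
Let $f^*=0$, and let $k$ be as in Definition \ref{def_box}. If $k=1$, or if
\begin{equation}\label{eq_condition}
qG_{k-2}\geq3dn_k,
\end{equation}
then $\lambda=\Lambda(m)/2$. For every $d$, this covers all but finitely many pairs $(q,m)$.
\end{theorem}
\begin{proof}
If $k=1$, then $m+d<q$. In this case the pairs of bounded $q\times m$ and $m\times d$ matrices whose product has norm at most $\eps$ have measure $\eps^{md+o(1)}$ \cite{aw_rrr}. Hence $Z_{m,1}(\eps)=\eps^{md+o(1)}$. Together with $U(m)\leq md$, this gives $2\lambda=md$.

Let $k\geq3$. We have $G_{k-2}\leq T_{k-2}\leq(k-2)n_k/d$ and $n_k\geq d$. So \eqref{eq_condition} implies $q(k-2)\geq2d$ and $m\geq qT_{k-2}-d\geq d$. Lemma \ref{lem_construction} gives $2\lambda\leq\Lambda(m)$. It remains to prove
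\begin{equation}\label{eq_goal}
Z_{m,k}(\eps)\leq\eps^{\Lambda(m)-o(1)}.
\end{equation}

\emph{Reduction to boxes.} Let $t=T_k-T_{k-2}$, so that $0\leq b+d<qt$ and $dt/k=n_k-n_{k-2}$. Put
\[
\theta=\max\Big\{\frac{b+d}{qt},\frac{2d}{qk}\Big\}\in(0,1].
\]
Then $q\theta t\leq b+d+2(n_k-n_{k-2})\leq b+2n_k$. By \eqref{eq_condition},
\[
(1-\theta)E_{k-2}+\theta E_k\leq n_k+qT_{k-2}+q\theta t-\frac{qG_{k-2}}d\leq m.
\]

For each $\bs\delta$, let $A=\{\alpha\in\mc A_k:\bs\delta^\alpha\geq\eps\}$ and $A'=A\cap\mc A_{k-2}$. These sets are closed because $\delta_1$ is the largest side. Apply Lemma \ref{lem_structure} with $N\geq\max(1,\Lambda(m))$. Since $\vartheta\leq1$, every $P$ satisfies
\[
|S_P|^m\lessapprox\eps^{N}+\eps^{-2Nm\eta}\sum_{\bs\delta}\sum_{\bs g\in\mc G(\bs\delta)}(\delta_1\cdots\delta_d)^m\,X_{\bs g,A'}^{1-\theta}X_{\bs g,A}^{\theta}.
\]
The first sum has $\lessapprox1$ terms. We take expectations and use H\"older's inequality, Lemma \ref{lem_sample} and \eqref{eq_count}. Writing $\delta_j=\eps^{u_j}$, the term for $\bs\delta$ is $\lesssim\eps^{\Phi(\bs u)}$, where
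\[
\Phi(\bs u)=\sum_{j=1}^d(m+d+1-2j)u_j+q\sum_{\alpha\in\mc A_{k-2}}(1-\alpha\cdot\bs u)_++q\theta\sum_{|\alpha|=k}(1-\alpha\cdot\bs u)_+.
\]
Since $\eta$ is arbitrary, \eqref{eq_goal} will follow from Lemma \ref{lem_dual} once we show that $\Phi\geq\Lambda(m)$ on $\R^d$.

\emph{The linear program.} Put $b_j=b+d+1-2j$. We construct weights $c_\alpha\in[0,1]$ for $\alpha\in\mc A_{k-2}$, and $c_\alpha\in[0,\theta]$ for $|\alpha|=k$, such that
\begin{equation}\label{eq_dualfeasible}
q\sum_\alpha c_\alpha\alpha_j=qT_{k-2}+b_j=m+d+1-2j\qquad\text{for every }j.
\end{equation}

On $\mc A_{k-2}$, take $c_\alpha=1$, except that $\alpha=(k-2)\bs e_j$ gets the weight $1-(b_j)_-/(q(k-2))$. This lies in $[0,1]$ because $(b_j)_-\leq2d$.

In degree $k$, put $x_j=(b_j)_+/(q\theta)$. By the choice of $\theta$, these numbers lie in $[0,t]$ and differ by at most $k$. Let $\xi=\min\{x_1,\dots,x_d,t-k\}$, so that $0\leq x_j-\xi\leq k$. Give $k\bs e_j$ the weight $\theta(x_j-\xi)/k$. Give all other multi-indices of degree $k$, if there are any, the weight $\theta\xi/(t-k)$. Their $j$-th coordinates sum to $t-k$, so \eqref{eq_dualfeasible} holds.

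We bound each weighted positive part in $\Phi$ from below by $c_\alpha(1-\alpha\cdot\bs u)$. By \eqref{eq_dualfeasible}, the terms in $\bs u$ cancel, and
\[
\Phi(\bs u)\geq q\sum_\alpha c_\alpha=qn_{k-2}+\frac1k\sum_j(b_j)_+-\frac1{k-2}\sum_j(b_j)_-.
\]
We have $\sum_jb_j=bd$. Since $b\geq-d$, we also have $\sum_j(b_j)_-=\lfloor(d-b)_+^2/4\rfloor$. So the right side equals $\Lambda(m)$.

\emph{The exceptional pairs.} Every $\alpha$ of odd degree with $k/2\leq\alpha_1\leq7k/8$ and $\alpha_2+\dots+\alpha_d\leq k/8$ belongs to $\mc A_k$ and has $g_\alpha\geq k/8$. For large $k$, their number is of order $k^d$. Also $G_1=1$. So there is $c_d>0$ with $G_{k-2}\geq c_dkn_k$ for all odd $k\geq3$. Hence \eqref{eq_condition} can fail only when $qk<3d/c_d$. Since $m<qT_k$, this leaves finitely many pairs $(q,m)$.
\end{proof}

\section{Rashomon ratio for an arbitrary true network}
When $f^*\neq0$, the redundant nodes can also gather around the true ones. We show that in a wide network they do better at the origin. Fix $0<c<\min_l\|\bs w_l^*\|$.

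\begin{lemma}\label{lem_outer}
Consider networks with $h$ nodes, all satisfying $\|\bs w_i\|\geq c/2$, and let $k$ be large enough in terms of $h$. If $h<r$, none of them satisfies \eqref{eq_moments} for small $\eps$. If $h\geq r$, those that do have measure at most $\eps^{\psi(h)-o(1)}$, where
\begin{itemize}
\item[(i)] $\psi(r)\geq r(d+q)$, and $\psi(h)>r(d+q)$ for $h>r$,
\item[(ii)] $\psi(h)-U(h)\to\infty$ as $h\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
We prove a bound of each kind and take the better one.

(i) For large $k$, polynomial interpolation shows that the moments match exactly only if $\sum_i\bs a_iF(\bs w_i)=\sum_l\bs a_l^*F(\bs w_l^*)$ for every odd function $F$. Each pair $\pm\bs w_l^*$ is then occupied by a node with $\bs a_i\neq\bs 0$. By compactness, this settles $h<r$. For $h\geq r$, it is enough to work near an exact match.

Select one such node for each $l$. The values and gradients of an odd polynomial at these $r$ points can be prescribed freely. So the moment map has an injective differential in their $r(d+q)$ parameters. We can therefore replace these parameters by $r(d+q)$ of the moment differences, denoted by $\bs u$. Let $\bs v$ be the parameters of the other nodes, and let $\Psi(\bs u,\bs v)$ be the remaining moment differences. Condition \eqref{eq_moments} implies $|\bs u|\leq\eps$ and $|\Psi(\bs 0,\bs v)|\lesssim\eps$.

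Let $h>r$. For generic $\bs v$, the other nodes have nonzero weights and are distinct, up to sign, from each other and from the true nodes. An exact match would need the $r$ selected nodes at the true positions, and nothing would cancel the others. Hence the analytic function $\Psi(\bs 0,\cdot)$ is not identically zero. Its sublevel set then has measure at most a positive power of $\eps$.

(ii) By Lemma \ref{lem_dual} and symmetry, it suffices to bound $\E|S|^h$ for $S=S_P\cap\{w_1\geq c/(2\sqrt d)\}$. On this region, the map $\phi(\bs w)=w_1\bs w$ is injective, with Jacobian bounded above and below.

Let $A$ consist of the distinct odd monomials $w_1\phi(\bs w)^\beta$, where $\beta$ runs over all multi-indices of degree at most $l$. Their number is $n=\binom{l+d}d$, and $T=\sum_\beta\beta_1=\binom{l+d}{d+1}$. If $|S|\geq\eps^q$, Lemma \ref{lem_leading}(iii) applied to $\phi(S)$ gives $\avg_{S^n}D_A\gtrapprox|S|^T$.

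As in \eqref{eq_basic}, we get $\E|S|^h\lessapprox\eps^{qn}$ whenever $h\geq n+qT$. For the largest such $l$, comparison with \eqref{eq_asym} gives $qn\sim2^{1/(d+1)}U(h)$.
\end{proof}

\begin{theorem}\label{thm_teacher}
For all $d,q$ and every true network with $r$ nodes, there is $m_0$ such that
\[
\lambda=\frac{r(d+q)+\Lambda(m-r)}2\qquad\text{for all }m\geq m_0.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm_exact} we may assume $r\geq1$. The upper bound is Lemma \ref{lem_construction}.

Let us split the shell $c/2\leq\|\bs w\|<c$ into $m+1$ shells of equal thickness. One of them contains no node. Call the nodes on its two sides inner and outer. Consider the even polynomial
\[
\chi(\bs w)=1-\prod_{i\text{ inner}}\Big(1-\prod_{\bs z}\frac{\|\bs w\|^2-\|\bs z\|^2}{\|\bs w_i\|^2-\|\bs z\|^2}\Big),
\]
where $\bs z$ runs over the outer and the true hidden weights. It has bounded degree and bounded coefficients. It equals $1$ at the inner nodes and $0$ at each $\bs z$.

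Suppose that $L(f)-L(f^*)\leq\eps^2$. We apply Lemma \ref{lem_moments}, with a large degree, to the odd polynomials $\chi(\bs w)\bs w^\alpha$ and $(1-\chi(\bs w))\bs w^\alpha$. Up to any fixed degree, the moments of the inner nodes are then $O(\eps)$, and those of the outer nodes are within $O(\eps)$ of the true ones. These conditions concern disjoint sets of parameters. Summing over the choices of the outer nodes, we obtain
\[
2\lambda\geq\min_{r\leq h\leq m}\big(\psi(h)+\varphi(m-h)\big).
\]
Here $\varphi(m')=\Lambda(m')$ for large $m'$, by \eqref{eq_goal}, and $\varphi(m')=0$ otherwise. By \eqref{eq_asym}, $\varphi-U$ is bounded.

The term $h=r$ is at least $r(d+q)+\Lambda(m-r)$. Since $U$ is subadditive and increasing, Lemma \ref{lem_outer}(ii) gives $h_0$, independent of $m$, such that the same holds for all $h\geq h_0$. For $r<h<h_0$, the difference $\Lambda(m-r)-\Lambda(m-h)$ tends to zero as $m\to\infty$, because $\Lambda-U$ and the slopes of $U$ do. By Lemma \ref{lem_outer}(i), the bound also holds for these terms once $m$ is large.
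\end{proof}

\subsection{Application of the Theorems to specific architectures}
Let $f^*=0$.
\begin{itemize}
\item For $d=q=1$ and $i=\lfloor\sqrt m\rfloor$, Definition \ref{def_box} gives $\Lambda(m)/2=(m+i^2+i)/(4i+2)$. This is the value found in \cite{aw_tanh}.
\item For $d=20$ and $q=1$, the terms of degree $19$ in Theorem \ref{thm_narrow} already sum to $\binom{38}{19}/20>1.7\times10^9$. So $\lambda=m/2$ for every width up to this number, whereas counting parameters would give $21m/2$.
\item For $d=2$, we have $T_1=G_1=1$, $n_3=6$ and $T_3=7$. So Theorem \ref{thm_exact} applies with $k=3$ when $q\geq36$ and $q-2\leq m<7q-2$. For $m=q$ it gives $\lambda=q-1/3$, while $U(m)/2=q$. The difference comes from hidden weights that gather near a line.
\end{itemize}

\section{Conclusion}
Coupkova and Boutin \cite{coupkova_boutin} used a large Rashomon ratio to guarantee that a random sample contains a good classifier. We bounded the Rashomon ratio of a single hidden node with a random polynomial loss, and obtained lower bounds on the learning coefficient of two-layer tanh networks with any number of inputs. For a zero true function, the bounds are exact outside a finite set of architectures in each input dimension, and within a factor of two on that set. For any true network, they are exact at all large widths.

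The exceptional set grows quickly with $d$, because Lemma \ref{lem_structure} uses only one random node to improve the determinant. It would be interesting to see whether several nodes remove the exceptions. An explicit value of $m_0$ in Theorem \ref{thm_teacher}, and the power of the logarithm in the Rashomon ratio, also remain to be found.

\end{document}
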